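# A converse to the Eckart–Young–Mirsky theorem for convex sets and irreducible varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed set $\mathcal E\subseteq\mathbb C^{m\times n}$ has the *weak UUM property* if every matrix has a nearest point in $\mathcal E$ that is optimal in all unitarily invariant norms at once. We classify the convex sets and the irreducible complex algebraic varieties with this property. The former are built from bisubmodular polyhedra and from convex subsets of spaces on which all these norms are proportional. The latter are block products of determinantal varieties in Cartan factors and of varieties *of isometric type*, whose normal vectors at nonsingular points are all multiples of partial isometries. We also show that the property forces symmetry. An irreducible real algebraic set that has it, and is neither a cylinder nor of isometric type, is a translate of a unitarily invariant set. If $m,n\ge2$, so is the convex hull of any compact set that has it. All these results follow from a rigidity theorem for gradient fields of partial isometries.

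## 1. Introduction

To approximate a matrix by one of low rank, there is no need to decide first how the error will be measured: The truncated SVD is optimal in every unitarily invariant norm (Eckart and Young 1936, Mirsky 1960). For which other target sets does this happen?

Following Noferini and Poloni (2026), we say that a nonempty closed set $\mathcal E\subseteq\mathbb C^{m\times n}$ has the *weak UUM* (unitarily-universal minimizer) *property* if, for each $A$, some $X_\star\in\mathcal E$ minimizes $\|A-X\|$ over $\mathcal E$ for all unitarily invariant norms. It has the *strong UUM property* if this common minimizer is always unique. The known examples come from three seemingly unrelated sources.

- *Symmetry:* matrices of bounded rank, and unitary or Hermitian matrices (Fan and Hoffman 1955).
- *Optimal perturbations with only one nonzero singular value:* uncontrollable pairs (Eising 1984), and matrices with a multiple eigenvalue (Alam and Bora 2005).
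- *Submodularity:* among compact convex sets of vectors, analogues of the property characterize base polyhedra (Kirisits, Scherzer and Setterqvist 2019) and bisubmodular polyhedra (Schoot Uiterkamp 2022).

Noferini and Poloni ask which sets have the two properties, and they settle two cases. An affine subspace qualifies exactly when its normal space is closed under $Z\mapsto ZZ^*Z$ (their Theorem 2.20). For a unitarily invariant set, the question reduces to one about vectors of singular values (their Theorem 3.10). They also observe that curved sets are more delicate (their Remark 2.22).

Several authors start from a symmetry group and deduce a reduction to a vector problem (Lewis 2000, Drusvyatskiy, Lee, Ottaviani and Thomas 2017, Wang 2026). In the opposite direction, the closest result that we know is due to Besnard (2015). He classifies the closed convex cones that span the Hermitian part of a finite-dimensional $C^*$-algebra and are stable under all nondecreasing functions. Their polar cones have the strong UUM property, and he finds that only $2\times2$ blocks can break their unitary symmetry.

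In this paper we assume no symmetry, and we construct the group from the nearness problem. Our main results are the following.

- Theorem 4.5 describes **all sets with the strong UUM property**. Each one is assembled from the three sources above.
- Theorem 3.3 describes **all irreducible complex varieties with the weak UUM property**. If such a variety is neither a cylinder nor of isometric type, then it is a translate of $\{X:\operatorname{rank}X\le p\}$.
- Theorem 3.2 treats irreducible real algebraic sets. With the same two exceptions, the weak UUM property forces unitary invariance up to a translation.
- Corollary 4.6 shows that, for $m,n\ge 2$, the convex hull of a compact set with the weak UUM property is a translate of a set defined by weak majorization of singular values.
- Corollary 2.8 gives a local normal form, near generic inputs, for every semialgebraic set with the weak UUM property.

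We do not classify arbitrary nonconvex sets globally. Moreover, the isometric type is a class rather than a list, since it contains every variety of column vectors.

The rest of this introduction collects background. Section 2 proves the rigidity theorem on which everything else rests. We apply it to algebraic sets in Section 3 and to convex sets in Section 4, and we conclude in Section 5.

### 1.1. Frames

We equip $V=\mathbb C^{m\times n}$ with the real inner product $\langle X,Y\rangle=\Re\operatorname{tr}(X^*Y)$. Subspaces are real unless stated otherwise. We write $\Pi_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$, and $\ominus$ for a relative orthogonal complement.

Two matrices $X,Y$ are *disjoint* if $X^*Y=0$ and $XY^*=0$. A *frame* is a tuple of nonzero, pairwise disjoint partial isometries. By grouping equal singular values, every $Z\ne0$ can be written uniquely as
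$$Z=s_1e_1+\dots+s_re_r,\qquad s_1>\dots>s_r>0,\tag{1.1}$$
where $(e_1,\dots,e_r)$ is a frame, called the *frame of $Z$*. We set
$$\mathfrak a(Z)=\operatorname{span}(e_1,\dots,e_r),\qquad c(Z)=\Big\{\sum_i t_ie_i: t_1\ge\dots\ge t_r\ge0\Big\},$$
and $c(0)=\{0\}$.

By interpolation, $\mathfrak a(Z)$ is spanned by the matrices $(ZZ^*)^lZ$, $l\ge 0$. Up to constants, these are the gradients of the polynomials $\operatorname{tr}(Z^*Z)^{l+1}$. The Ky Fan norm of order $\operatorname{rank}(e_1+\dots+e_j)$ is differentiable at $Z$, with gradient $e_1+\dots+e_j$. These $r$ gradients generate the cone $c(Z)$.

A subspace $\mathcal U$ is *cube-closed* if $Z\in\mathcal U$ implies $ZZ^*Z\in\mathcal U$.

**Proposition 1.1** (Noferini and Poloni 2026, Theorems 2.14, 2.15, 2.20 and Lemmas 2.17, 2.18).

1. *Under the weak UUM property, every Frobenius projection is optimal in all unitarily invariant norms. The strong property is equivalent to the weak one together with convexity.*
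2. *Every unitarily invariant norm has a subgradient at $Z$ that lies in $c(Z)$.*
3. *If $\mathcal U$ is cube-closed, then it contains the frames of its elements, and $\Pi_{\mathcal U}$ increases no unitarily invariant norm.*

### 1.2. Triple systems

We identify $Z\in V$ with the Hermitian matrix $\left[\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right]$. Let $\mathfrak k=\mathfrak u(m)\oplus\mathfrak u(n)$ be the space of block diagonal skew-Hermitian matrices. Then $\mathfrak g=\mathfrak k\oplus V$ is the Lie algebra $\mathfrak u(m,n)$, and the inner product $\frac12\Re\operatorname{tr}(x^*y)$ satisfies
$$\langle[x,y],z\rangle=\langle y,[x^*,z]\rangle.\tag{1.2}$$
Brackets and the word "commute" always refer to $\mathfrak g$. Note that if $Y\in V$ commutes with both $Z\in V$ and $iZ$, then $Y$ and $Z$ are disjoint.

A *Lie triple system* is a subspace $\mathcal U\subseteq V$ with $[[\mathcal U,\mathcal U],\mathcal U]\subseteq\mathcal U$. We denote by $K_{\mathcal U}$ the compact connected subgroup of $U(m)\times U(n)$ with Lie algebra $[\mathcal U,\mathcal U]$. We use the following standard facts (Helgason 1978).

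- A subalgebra of $\mathfrak g$ that is closed under $*$ is reductive. Every derivation of a semisimple Lie algebra is inner.
- A Lie triple system is the orthogonal, commuting sum of an abelian one and of simple ones. It is *semisimple* if the abelian part is zero. The group $K_{\mathcal U}$ acts independently and irreducibly on the simple summands. The system $V$ itself is simple.
- Each $K_{\mathcal U}$-orbit meets a maximal abelian subspace $\mathfrak b\subseteq\mathcal U$ in one orbit of the Weyl group. We write $\lambda(Z)$ for the point of the orbit of $Z$ in a fixed closed Weyl chamber. Singular values and Hermitian eigenvalues are examples.
- An element is *regular* if its centralizer in $\mathcal U$ is abelian. The other elements form a set of codimension at least $2$.
- The orthogonal projection onto $\mathfrak b$ of the orbit of $H\in\mathfrak b$ is the convex hull of the Weyl orbit of $H$ (Kostant 1973).

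A *Jordan triple* is a subspace of $V$ closed under the product $\{X,Y,Z\}=XY^*Z+ZY^*X$ of $m\times n$ matrices. We have $[[X,Y],Z]=\{X,Y,Z\}-\{Y,X,Z\}$. For complex subspaces, polarization shows that cube-closed subspaces, Jordan triples and Lie triple systems are the same thing.

A simple complex Jordan triple is called a *Cartan factor*. It is isomorphic to the space of rectangular, symmetric or skew-symmetric matrices of some size, or to a spin factor. We need three facts from Loos (1977).

- A complex Jordan triple is a sum of pairwise disjoint Cartan factors, and each of these is a simple Lie triple system.
- The minimal partial isometries of a Cartan factor $\mathcal U$ all have the same rank. Every element of $\mathcal U$ is a nonnegative combination of disjoint minimal ones.
- The variety $\{Y\in\mathcal U:\operatorname{rank}Y\le p\}$ is irreducible. It is smooth at each of its points $Y$ of maximal rank, and its normal space there, within $\mathcal U$, consists of the matrices disjoint from $Y$.

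## 2. Rigidity of gradient frames

### 2.1. From nearest matrices to gradient frames

**Definition 2.1.** A *gradient frame* on an open subset of $V$ is a smooth field of frames $A\mapsto(e_1(A),\dots,e_r(A))$ such that each $e_i$ is locally a gradient. For $t\in\mathbb R^r$ we write $e(t,A)=\sum_it_ie_i(A)$.

**Lemma 2.2.** *Let $X(A)$ be a smooth map, and write $\Delta(A)=A-X(A)$ as in (1.1). Assume that $r$ and the ranks $d_i=\operatorname{rank}e_i$ are constant. If the range of $DX(A)$ is orthogonal to $\mathfrak a(\Delta(A))$ for all $A$, then $e_i$ is the gradient of $d_is_i$. This hypothesis holds if $X(A)$ is the Frobenius projection onto a set with the weak UUM property.*

*Proof.* First-order perturbation theory gives $d_i\,\partial_xs_i=\langle e_i,\partial_x\Delta\rangle=\langle e_i,x\rangle$. For the last claim, Proposition 1.1 shows that every Schatten norm of $A-X(A')$ is minimal at $A'=A$. Hence the range of $DX(A)$ is orthogonal to all the matrices $(\Delta\Delta^*)^l\Delta$. ∎

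The singular vectors of $A-B$, for a fixed $B$, give one gradient frame. When $r=1$ there are many others, such as the gradient of the distance to a hypersurface of $\mathbb C^{m\times1}$. The next theorem says that, locally and generically, every gradient frame is a combination of these two types.

**Theorem 2.3.** *Given a gradient frame, every point in a dense open subset of its domain is the centre of a ball on which the following holds. There are pairwise orthogonal and commuting Lie triple systems $\mathcal U_c,\mathcal U_s,\mathcal U_1,\dots,\mathcal U_k$, with $\mathcal U_c$ abelian and $\mathcal U_s$ semisimple, that have the three properties below. We abbreviate their projections to $\Pi_c,\Pi_s,\Pi_j$.*

1. *There are a linear map $z$ from $\mathbb R^r$ onto $\mathcal U_c$, and pairwise nonproportional forms $\alpha_j(t)$, each equal to some $t_a$ or $t_a\pm t_b$, such that*
$$e(t,A)=z(t)+\Pi_se(t,A)+\sum_{j=1}^k\alpha_j(t)\,u_j(\Pi_jA).$$
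*The second term depends only on $t$ and $\Pi_sA$. Each $u_j$ is a gradient field with values in $\mathcal U_j$, with constant norm and nowhere vanishing derivative.*
2. *There is a constant $B\in\mathcal U_s$ such that $\Pi_sA-B$ commutes with every $e_i(A)$.*
3. *The span of all the matrices $e_i(A)$, for $A$ in the ball, contains $\mathcal U_s$.*

The proof occupies the next three subsections. Its use of Codazzi-type equations follows the theory of isoparametric submanifolds (Terng 1985, Thorbergsson 1991), although no principal curvature is assumed constant here. The step in which a derivation turns out to be inner is close in spirit to Ciatti and Cowling (2018).

### 2.2. The structure equations

All the objects in this subsection depend on the point $A$, which we omit from the notation.

The Hermitian matrices $e(t)$ commute, and their eigenvalues are among $0,\pm t_i$. Hence there is an orthogonal decomposition $\mathfrak g=\bigoplus_\mu\mathfrak g_\mu$, where $[e(t),v]=\mu(t)v$ for $v\in\mathfrak g_\mu$. The *weights* $\mu$ are among $0$, $\pm t_a$, $\pm2t_a$ and $\pm t_a\pm t_b$, and $\mathfrak g_\mu^*=\mathfrak g_{-\mu}$. We write $v_\mu$ for the component of $v$ in $\mathfrak g_\mu$. A subspace is *graded* if it contains the components of its elements.

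A *line* $\ell$ is a class of proportional nonzero weights. Its members are multiples of a form $\alpha_\ell$ of type $t_a$ or $t_a\pm t_b$. For a graded subspace $\mathfrak n$, we write $\mathfrak n_\ell$ for its part with weights in $\ell$. We also set $\mathfrak p_\ell=V\cap\mathfrak g_\ell$ and $\mathfrak p_0=V\cap\mathfrak g_0$, so that $V=\mathfrak p_0\oplus\bigoplus_\ell\mathfrak p_\ell$.

Frames with given ranks form a single orbit of $U(m)\times U(n)$. There is therefore a unique linear map $\omega:V\to\mathfrak k\cap\mathfrak g_0^\perp$ such that $\partial_xe_i=[\omega x,e_i]$ for all $i$. For a $\mathfrak g$-valued function $v$, we define
$$\nabla_xv=\partial_xv-[\omega x,v].$$
This connection is compatible with the bracket, with $*$ and with the inner product. Since $\nabla e_i=0$, it preserves each bundle $\mathfrak g_\mu$.

**Lemma 2.4.** *We have $\omega(\mathfrak p_0)=0$ and $\omega(\mathfrak p_\ell)\subseteq\mathfrak g_\ell$. Consequently,*
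$$De(t)=\sum_\ell\alpha_\ell(t)\,T_\ell,\tag{2.1}$$
*where $T_\ell$ is a symmetric operator whose range $\mathfrak q_\ell$ lies in $\mathfrak p_\ell$. The kernel of $\omega$ is the orthogonal complement of $\mathfrak q=\bigoplus_\ell\mathfrak q_\ell$.*

*Proof.* Since $e(t)$ is a gradient, we have $\langle[\omega x,e(t)],y\rangle=\langle x,[\omega y,e(t)]\rangle$. If $x\in\mathfrak p_0$, the right-hand side vanishes, and so $\omega x=0$.

Let $x\in\mathfrak p_\ell$ and $y\in\mathfrak p_{\ell'}$ with $\ell\ne\ell'$. The left-hand side is a constant multiple of $\alpha_{\ell'}(t)$, and the right-hand side is a constant multiple of $\alpha_\ell(t)$. Hence both vanish, and $\omega x\in\mathfrak g_\ell$.

It follows that $[\omega x,e(t)]=\alpha_\ell(t)T_\ell x$, where each weight component of $T_\ell x$ is a fixed nonzero multiple of the same component of $\omega x$. This gives the remaining claims. ∎

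For vector fields $x,y$, put $\xi=\omega x$ and $\eta=\omega y$. The Lie bracket of the two vector fields is
$$\partial_xy-\partial_yx=\nabla_xy-\nabla_yx+[\xi,y]+[x,\eta].\tag{2.2}$$

**Lemma 2.5.** *Let $y$ take values in $\mathfrak p_{\ell'}$, and let $\ell\ne\ell'$.*

1. *If $x$ lies in $\mathfrak p_0$ or in $\mathfrak p_\ell$, and $x_0$ is its component in $\mathfrak p_0$, then $\nabla_x\eta=\omega(\nabla_xy+[x_0,\eta])$.*
2. *If $x\in\mathfrak p_\ell$, $\mu\in\ell$ and $\rho\in\ell'$, then*
$$\omega(w+w^*)=v-v^*,\qquad\text{where } v=[\xi_\mu,\eta_\rho],\quad w=[\xi_\mu,y_\rho]+[x_\mu,\eta_\rho].\tag{2.3}$$

*Proof.* Extend $x$ to a section of $\mathfrak p_0$ or $\mathfrak p_\ell$. Equality of the mixed derivatives of the $e_i$ gives
$$\partial_x\eta-\partial_y\xi-[\xi,\eta]\equiv\omega(\partial_xy-\partial_yx)\pmod{\mathfrak g_0}.$$
By (2.2), this reads
$$\nabla_x\eta-\nabla_y\xi+[\xi,\eta]\equiv\omega\big(\nabla_xy-\nabla_yx+[\xi,y]+[x,\eta]\big)\pmod{\mathfrak g_0}.$$
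A sum of two nonproportional weights is nonzero and is proportional to neither of them. Thus item 1 is the $\ell'$-component of this identity.

For item 2, we may assume that $\mu+\rho$ is a weight, since otherwise $v=w=0$. Take the component on its line. Another pair $(\mu',\rho')\in\ell\times\ell'$ contributes only if $(\mu',\rho')=\kappa(\mu,\rho)$ for a scalar $\kappa$. Since $\pm2t_a\pm2t_b$ is not a weight, we must have $\kappa=\pm1$. The component is therefore (2.3). ∎

### 2.3. The hidden symmetry algebra

We first record an algebraic fact.

**Lemma 2.6.** *In a Lie algebra graded by weights as above, let $\mathfrak n$ be a graded subspace with $\mathfrak n=\sum_{\ell\ne\ell'}[\mathfrak n_\ell,\mathfrak n_{\ell'}]$. Then the subalgebra generated by $\mathfrak n$ is $\mathfrak n\oplus\mathfrak s_0$, where $\mathfrak s_0=\sum_\mu[\mathfrak n_\mu,\mathfrak n_{-\mu}]$.*

*Proof.* It suffices to show that $\mathfrak n\oplus\mathfrak s_0$ is invariant under brackets with $\mathfrak n$. Each $v\in\mathfrak n_\rho$ is a sum of brackets $[v_1,v_2]$ of weight vectors of $\mathfrak n$ whose weights lie off the line of $\rho$.

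Let $u\in\mathfrak n_\mu$, with $\mu$ on that line and $\mu+\rho\ne0$. Then
$$[u,[v_1,v_2]]=[[u,v_1],v_2]+[v_1,[u,v_2]].$$
Every bracket on the right involves nonproportional weights, so the result lies in $\mathfrak n$. Hence $[\mathfrak n,\mathfrak n]\subseteq\mathfrak n+\mathfrak s_0$.

By the Jacobi identity, $[\mathfrak n_\mu,\mathfrak n_{-\mu}]$ preserves $\mathfrak n_\rho$ whenever $\rho$ is off the line of $\mu$. It acts by derivations, so it also preserves the brackets of these spaces, which span the remaining $\mathfrak n_\rho$. ∎

Let $\mathfrak m_\ell$ be the span of the weight components of the elements of $\mathfrak q_\ell$, or equivalently of $\omega(\mathfrak p_\ell)$. Define
$$\mathfrak n=\sum_{\ell\ne\ell'}[\mathfrak m_\ell,\mathfrak m_{\ell'}],\qquad\mathfrak f_\ell=\mathfrak m_\ell\cap\mathfrak n^\perp,$$
and let $\mathfrak s$ be the Lie algebra generated by $\mathfrak n$. These spaces are graded and closed under $*$. They depend only on the frame and on the spaces $\mathfrak q_\ell$ at the given point.

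**Proposition 2.7.** *The following statements hold at every point.*

1. *We have $\mathfrak m_\ell=\mathfrak n_\ell\oplus\mathfrak f_\ell$ and $\mathfrak n\cap V\subseteq\mathfrak q$. The space $\mathfrak f_\ell$ commutes with $\mathfrak s$, and with $\mathfrak m_{\ell'}$ for $\ell'\ne\ell$.*
2. *The algebra $\mathfrak s$ is semisimple, and $\mathfrak s=\mathfrak n\oplus\mathfrak s_0$ with $\mathfrak s_0\subseteq\mathfrak g_0$.*
3. *There is a unique $M\in\mathfrak s\cap\mathfrak p_0$ such that $\omega[\eta,M]=\eta$ for all $\eta\in\mathfrak n\cap\mathfrak k$.*
4. *We have $T_\ell=T_\ell'+T_\ell''$, where both terms are symmetric, the first has range $\mathfrak n_\ell\cap V$, and the second has range contained in $\mathfrak f_\ell$.*

*Proof.* 1. The elements $v$ in (2.3), with $x\in\mathfrak q_\ell$ and $y\in\mathfrak q_{\ell'}$, span $\mathfrak n$. By (2.3), $v-v^*$ lies in the range of $\omega$, and hence $v+v^*\in\mathfrak q$. This proves the first two claims.

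Let $f\in\mathfrak f_\ell$ and $u\in\mathfrak m_{\ell'}$ with $\ell'\ne\ell$. Then $[u,f]$ lies in the sum of the spaces $\mathfrak m_{\ell''}$ with $\ell''\ne\ell'$. For $u'$ in such a space, $\langle[u,f],u'\rangle=\langle f,[u^*,u']\rangle=0$. Therefore $[u,f]=0$. Finally, $\mathfrak n_\ell$ is spanned by brackets from the other lines, so $f$ commutes with it too.

2. By item 1, $\mathfrak n=\sum_{\ell\ne\ell'}[\mathfrak n_\ell,\mathfrak n_{\ell'}]$, and so Lemma 2.6 applies. The algebra $\mathfrak s$ is reductive and equal to $[\mathfrak s,\mathfrak s]$, hence semisimple.

3. When $x,y\in\mathfrak q$, the element $w$ in (2.3) also lies in $\mathfrak n$. Since $\omega$ is injective on $\mathfrak q$, each $v\in\mathfrak n_\mu$ determines a unique $Rv\in\mathfrak n_\mu$ such that
$$\omega\big(Rv+(Rv)^*\big)=v-v^*.$$
This defines a bijective, weight-preserving linear map $R$ on $\mathfrak n$. It satisfies $R(v^*)=-(Rv)^*$, and $\omega R\eta=\eta$ for $\eta\in\mathfrak n\cap\mathfrak k$.

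Let $u,v\in\mathfrak n$ have nonproportional weights. Applying (2.3) to $x=R(u-u^*)$ and $y=R(v-v^*)$ gives
$$R[u,v]=[Ru,v]+[u,Rv].$$
Thus the graph $\{v+\varepsilon Rv\}$ satisfies the hypothesis of Lemma 2.6 in the Lie algebra $\mathfrak s\otimes\mathbb R[\varepsilon]/(\varepsilon^2)$.

The subalgebra that this graph generates projects onto $\mathfrak s$. By the lemma, the kernel of the projection is $\varepsilon\mathfrak i$ for an ideal $\mathfrak i$ of $\mathfrak s$ contained in $\mathfrak g_0$. Comparing weights gives $[\mathfrak i,\mathfrak n]=0$, and so $\mathfrak i=0$. Hence $R$ extends to a derivation of $\mathfrak s$, and $Rv=[v,M]$ for a unique $M\in\mathfrak s$.

Since $R$ preserves weights, $[e(t),M]\in\mathfrak s$ commutes with $\mathfrak n$, and so it vanishes. Similarly, the identity $R(v^*)=-(Rv)^*$ gives $M=M^*$. Any matrix with the stated property induces the same map $R$, which proves uniqueness.

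4. By item 3, $\omega$ maps $\mathfrak n_\ell\cap V$ onto $\mathfrak n_\ell\cap\mathfrak k$. Hence $T_\ell$ maps $\mathfrak n_\ell\cap V$ onto itself. Being symmetric, it also preserves the orthogonal complement. ∎

### 2.4. Proof of the rigidity theorem

*Proof of Theorem 2.3.* On a dense open set, the spaces above have locally constant dimensions. They are then smooth bundles, and $M$ is smooth. We work in a small ball there.

*The algebra $\mathfrak s$ is constant.* Let $x\in\mathfrak p_\ell$. By item 1 of Lemma 2.5, $\nabla_x$ preserves $\omega(\mathfrak p_{\ell'})$, and thus $\mathfrak m_{\ell'}$, for every $\ell'\ne\ell$. It therefore preserves $\mathfrak n_\ell$, which is spanned by brackets of these spaces. Since $[\mathfrak m_\ell,\mathfrak m_{\ell'}]=[\mathfrak n_\ell,\mathfrak m_{\ell'}]$, it also preserves $\mathfrak n$, $\mathfrak s$ and $\mathfrak f_{\ell'}$.

The element $\omega x\in\mathfrak n_\ell\oplus\mathfrak f_\ell$ normalizes $\mathfrak s$ and commutes with $\mathfrak f_{\ell'}$. Hence the ordinary derivative $\partial_x$ preserves $\mathfrak s$ and $\mathfrak f_{\ell'}$. If instead $x\in\mathfrak p_0$, then $\partial_x=\nabla_x$ preserves every $\mathfrak m_{\ell'}$. We conclude that $\mathfrak s$ does not depend on $A$, and that $\mathfrak f_\ell$ is constant along every curve orthogonal to $\mathfrak p_\ell$.

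Put $\mathcal U_s=\mathfrak s\cap V$. Every simple ideal of $\mathfrak s$ contains vectors of nonzero weight. It is therefore noncompact, and the frame has a nonzero component in it. In particular, $\mathcal U_s$ is semisimple and $\mathfrak s=\mathcal U_s\oplus[\mathcal U_s,\mathcal U_s]$.

*Item 2.* Let $x$ lie in $\mathfrak p_0$ or $\mathfrak p_\ell$. Let $\eta$ be a section of $\mathfrak n_{\ell'}\cap\mathfrak k$, where $\ell'\ne\ell$ in the second case. Apply item 1 of Lemma 2.5 to $y=[\eta,M]$. Since $\omega[\nabla_x\eta,M]=\nabla_x\eta$, we obtain
$$\omega[\eta,\nabla_xM-x_0]=0.$$
This bracket lies in $\mathfrak p_{\ell'}$, and it is orthogonal to $\mathfrak q\supseteq\mathfrak s\cap\mathfrak p_{\ell'}$. Projecting onto $\mathfrak s$ gives $[\eta,\nabla_xM-\Pi_sx_0]=0$.

The element $\nabla_xM-\Pi_sx_0\in\mathfrak s_0$ thus commutes with the spaces $\mathfrak n_{\ell'}$ under consideration. These generate $\mathfrak s$, and so $\nabla_xM=\Pi_sx_0$. On the other hand, for $x\in\mathfrak p_\ell$, Proposition 2.7 gives $\omega(x-\Pi_sx)\in\mathfrak f_\ell$ and hence $[\omega x,M]=\Pi_sx$. In both cases,
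$$\partial_xM=\nabla_xM+[\omega x,M]=\Pi_sx.$$
Therefore $M=\Pi_sA-B$ for a constant $B$. This proves item 2, because $M\in\mathfrak p_0$.

*Item 3.* For $\eta\in\mathfrak s\cap\mathfrak k$, the derivative of $e_i$ in the direction $[\eta,M]$ is $[\eta,e_i]$. This follows from Proposition 2.7 if $\eta\in\mathfrak n$, and both sides vanish if $\eta\in\mathfrak s_0$. The span of all the $e_i(A)$ is therefore invariant under $K_{\mathcal U_s}$. It has a nonzero component in each simple summand of $\mathcal U_s$, so by irreducibility it contains $\mathcal U_s$.

*Item 1.* Let $\ell\ne\ell'$, and let $A,A'$ be close. Choose a local basis of vector fields adapted to the decomposition of $V$. Starting from $A$, follow first the flows of the fields outside $\mathfrak p_\ell$, and then the flows of those in $\mathfrak p_\ell$. By the inverse function theorem, we can reach $A'$ in this way.

At the intermediate point $A''$ we have $\mathfrak f_\ell(A'')=\mathfrak f_\ell(A)$ and $\mathfrak f_{\ell'}(A'')=\mathfrak f_{\ell'}(A')$. After shrinking the ball, it follows that $\mathfrak f_\ell(A)$ and $\mathfrak f_{\ell'}(A')$ commute and are orthogonal for all $A,A'$.

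Number the lines with $\mathfrak f_\ell\ne0$ by $j=1,\dots,k$. Let $\mathfrak h_j$ be the Lie algebra generated by all the $\mathfrak f_j(A)$, and put $\mathcal U_j=\mathfrak h_j\cap V$. By (1.2), a matrix that commutes with all the $\mathfrak f_j(A)$ and is orthogonal to them is orthogonal to $\mathfrak h_j$. Hence $\mathfrak s,\mathfrak h_1,\dots,\mathfrak h_k$ commute and are pairwise orthogonal.

By (2.1) and Proposition 2.7, the derivative of $\Pi_je(t)$ is $\alpha_j(t)T_j''$, and that of $\Pi_se(t)$ is $\sum_\ell\alpha_\ell(t)T_\ell'$. These operators are symmetric, so the two fields depend only on $\Pi_jA$ and $\Pi_sA$, respectively. Moreover, the remainder
$$z(t)=e(t)-\Pi_se(t)-\sum_j\Pi_je(t)$$
is constant.

Bracketing with $z(t)$ maps each $\mathfrak f_j(A)$ into $\mathfrak h_j$, so $z(t)$ normalizes $\mathfrak h_j$. It is also orthogonal to $\mathfrak h_j$, and so by (1.2) it commutes with $\mathfrak h_j$. The same argument applies to $\mathfrak s$. Since $[e(t),e(t')]=0$, the bracket $[z(t),z(t')]$ lies in $\mathfrak s+\sum_j\mathfrak h_j$. By (1.2) it is also orthogonal to this space, and hence it vanishes. We take $\mathcal U_c=z(\mathbb R^r)$.

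Suppose that $\alpha_j(t)=0$. Then $\Pi_je(t)$ is constant. Like $e(t,A)$, it commutes with $\mathfrak f_j(A)$ and is orthogonal to it, for every $A$. It is thus orthogonal to $\mathfrak h_j$, and so it is zero.

It follows that $\Pi_je(t)=\alpha_j(t)u_j$ with $Du_j=T_j''$. This operator is symmetric, and it is nonzero because $\mathfrak f_j\ne0$. Its range is orthogonal to $u_j$, so $\|u_j\|_F$ is constant. ∎

### 2.5. A local normal form

**Corollary 2.8.** *Let $\mathcal E$ be a semialgebraic set with the weak UUM property. Near every point of a dense open subset of $V\setminus\mathcal E$, the distinct nonzero singular values $s_i$ of the optimal perturbation, with multiplicities $d_i$, satisfy*
$$d_is_i(A)=c_i+\big\langle H_i,\lambda(\Pi_0(A-B))\big\rangle+\sum_{j=1}^k\alpha_{ji}\,\varphi_j(\Pi_jA).$$
*Here $c_i,H_i,B$ are constant, the $\Pi_j$ project onto orthogonal commuting Lie triple systems $\mathcal U_0,\dots,\mathcal U_k$, and $\lambda$ is the spectral map of $\mathcal U_0$. Each $\varphi_j$ has a gradient of constant norm. The coefficients $\alpha_{ji}$ lie in $\{0,\pm1\}$, and at most two of them are nonzero for each $j$.*

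*Proof.* The Frobenius projection is semialgebraic and almost everywhere unique, so it is smooth on a dense open set. Apply Lemma 2.2 and Theorem 2.3. Put $\mathcal U_0=\mathcal U_c\oplus\mathcal U_s$, and let $\varphi_j$ be a potential of $u_j$.

By item 2 of the theorem, a potential of $\Pi_0e_i$ is a locally $K_{\mathcal U_0}$-invariant function of $Y=\Pi_0(A-B)$. Suppose that $Y$ is regular. Its centralizer $\mathfrak b$ in $\mathcal U_0$ is abelian and contains every $\Pi_0e_i$, so $\mathfrak b\subseteq\mathfrak p_0$. By Lemma 2.4, the potential is locally affine on $\mathfrak b$. It is therefore an affine function of $\lambda(Y)$. ∎

Since $e_i=\operatorname{grad}(d_is_i)$, the formula also determines the nearest matrix.

## 3. Algebraic target sets

**Definition 3.1.** An algebraic set is *of isometric type* if every normal vector at every nonsingular point is a scalar multiple of a partial isometry. A set $\mathcal E$ is a *cylinder* if $\mathcal E+\mathbb RY=\mathcal E$ for some $Y\ne0$.

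The matrices with a multiple eigenvalue and the uncontrollable pairs are of isometric type, with normal vectors of rank one. So are the matrices of trace zero, whose normal vectors are multiples of the identity.

Near a nonsingular point $X$, the Frobenius projection is smooth, and its fibres are open pieces of the affine normal spaces $X+N_X$. For the basic facts on real algebraic sets used below, see Bochnak, Coste and Roy (1998).

### 3.1. Real algebraic sets

**Theorem 3.2.** *Let $\mathcal E\subseteq\mathbb C^{m\times n}\cong\mathbb R^{2mn}$ be an irreducible real algebraic set with the weak UUM property. If $\mathcal E$ is neither a cylinder nor of isometric type, then $\mathcal E-B$ is unitarily invariant for some matrix $B$.*

*Proof.* Every nonempty open piece of the nonsingular locus is Zariski dense in $\mathcal E$. An affine vector field tangent to such a piece therefore preserves the ideal of $\mathcal E$, and so its flow preserves $\mathcal E$.

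By assumption, some normal vector has two distinct nonzero singular values. Hence Lemma 2.2 gives a gradient frame with $r\ge2$ on an open set near a nonsingular point. Apply Theorem 2.3 on a ball in this set.

The span of the frames contains $N_X$ for all $X$ in an open piece of $\mathcal E$. A matrix orthogonal to this span is a constant vector field tangent to that piece. Since $\mathcal E$ is not a cylinder, the span is $V$.

As $V$ is simple, it coincides with one of the systems in Theorem 2.3. It is not abelian, and $V=\mathcal U_j$ would force $r=1$. Thus $V=\mathcal U_s$, and $A-B$ commutes with $A-X(A)$ throughout the ball.

It follows that $X-B$ commutes with an open subset of $N_X$, and hence with all of $N_X$. By (1.2), the vector fields $X\mapsto[\xi,X-B]$, for $\xi\in\mathfrak k$, are tangent to our piece of $\mathcal E$. Their flows generate the action of $U(m)\times U(n)$ centred at $B$. ∎

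Theorem 3.10 of Noferini and Poloni (2026) decides which unitarily invariant sets have the weak UUM property. Theorem 3.2 shows that their criterion covers every irreducible real algebraic set, apart from the two stated exceptions.

### 3.2. Complex varieties

For complex varieties we can include cylinders and obtain a necessary and sufficient condition.

**Theorem 3.3.** *For an irreducible complex algebraic variety $\mathcal E\subsetneq\mathbb C^{m\times n}$, the following are equivalent.*

1. *$\mathcal E$ has the weak UUM property.*
2. *The normal space $N_X$ is cube-closed for all $X$ in some nonempty open subset of the nonsingular locus.*
3. *After a unitary change of bases on both sides,*
$$\mathcal E=\{X:X_{jj}\in\mathcal E_j\ \text{for } j=1,\dots,k\}.$$
*Here the $X_{jj}\in\mathbb C^{m_j\times n_j}$ are blocks that share no row or column, and all other entries are free. Each $\mathcal E_j$ is an irreducible variety that is either of isometric type or of the form*
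$$\{Y:\operatorname{rank}\Pi_{\mathcal U}(Y-B)\le p\},\qquad\mathcal U\subseteq\mathbb C^{m_j\times n_j}\text{ a Cartan factor}.\tag{3.1}$$

*In particular, if these conditions hold and $\mathcal E$ is neither a cylinder nor of isometric type, then $\mathcal E=B+\{X:\operatorname{rank}X\le p\}$.*

*Proof.* **$1\Rightarrow2$.** For small $Z\in N_X$, the point $X$ is the Frobenius projection of $X+Z$. It is then optimal in the Schatten $4$-norm, and so $ZZ^*Z\in N_X$.

**$2\Rightarrow3$.** Write $N_X=\bigoplus_jN_X^j$ as a sum of disjoint Cartan factors. This decomposition is semialgebraic, so it is smooth on a smaller open set.

Let $\partial$ be a partial derivative in local holomorphic coordinates. If $\tau$ is a holomorphic tangent field and $a$ is a section of $N$, then differentiating $\operatorname{tr}(\tau^*a)=0$ shows that $\partial a\in N$. Now let $a$ be a section of $N^j$. Each term of
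$$\partial(aa^*a)=(\partial a)a^*a+a\,\partial(a^*)\,a+aa^*\partial a$$
is orthogonal to every matrix disjoint from $a$. Hence $\partial(aa^*a)\in N^j$. The sections $aa^*a$ span $N^j$, so $\partial$ preserves $N^j$. Therefore $N^j$ is locally spanned by antiholomorphic sections.

We now polarize, as in Calabi (1953). Let $a$ and $b$ be antiholomorphic sections of $N^i$ and $N^j$, with $i\ne j$. The functions $a(x)^*b(y)$ and $a(x)b(y)^*$ are holomorphic in one variable and antiholomorphic in the other. They vanish for $x=y$, and so they vanish identically. Hence, in suitable fixed bases, $N^j_X$ lies in the $j$-th diagonal block for all $X$.

Let $\mathcal E_j$ be the closure of the projection of $\mathcal E$ onto that block. Its codimension there is $\dim N_X^j$. Thus the irreducible variety $\{X:X_{jj}\in\mathcal E_j\text{ for all } j\}$ contains $\mathcal E$ and has the same dimension, so it equals $\mathcal E$. We may therefore assume that $N_X$ is a Cartan factor for all $X$ in an open set.

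Suppose first that all the normal vectors over this set are multiples of partial isometries. This is expressed by the identity
$$\|Z\|_F^2\,ZZ^*Z=\|Z^*Z\|_F^2\,Z.$$
By analyticity, it holds on the whole normal bundle of the nonsingular locus, which is connected. Hence $\mathcal E$ is of isometric type.

Otherwise, since $N_X$ contains the frames of its elements, Lemma 2.2 gives a gradient frame with $r\ge2$. Apply Theorem 2.3. For $X=X(A)$ with $A$ in the ball, $N_X$ lies in $\mathcal U_c\oplus\mathcal U_s\oplus\bigoplus_j\mathcal U_j$.

The projections onto these summands are homomorphisms of Lie triple systems. As $N_X$ is simple, each of them is zero or injective on $N_X$. The map $\Pi_c$ is not injective, because $\mathcal U_c$ is abelian. Neither is $\Pi_j$, which has rank one on the span of the frame. Hence $N_X\subseteq\mathcal U_s$.

By item 3 of Theorem 2.3, $\mathcal U_s$ is then the span of these normal spaces. It is therefore complex, and it is a sum of disjoint Cartan factors $\mathcal U^l$. By item 2, $\Pi_sX-B$ commutes with the complex space $N_X$, so it is disjoint from $N_X$.

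Let $p_l$ be the maximal rank of $\Pi_{\mathcal U^l}(X-B)$ over $\mathcal E$. Then $\mathcal E$ is contained in the irreducible variety
$$\mathcal E'=\{X:\operatorname{rank}\Pi_{\mathcal U^l}(X-B)\le p_l\text{ for all }l\}.$$
At a generic point $X$ of our open piece of $\mathcal E$, the normal space of $\mathcal E'$ consists of all the elements of $\mathcal U_s$ disjoint from $\Pi_sX-B$. It therefore contains $N_X$. Hence $\dim\mathcal E'\le\dim\mathcal E$, and so $\mathcal E=\mathcal E'$, which has the required form.

**$3\Rightarrow1$.** Deleting the entries outside the diagonal blocks increases no unitarily invariant norm. Weak majorization of singular values is preserved by direct sums. It thus suffices to treat one block.

For (3.1), we may take $p$ to be a multiple of the rank of the minimal partial isometries of $\mathcal U$. Then some rank-$p$ truncation of an SVD of $\Pi_{\mathcal U}(A-B)$ lies in $\mathcal U$. Let $\Delta$ be the discarded part, so that $A-\Delta\in\mathcal E$. For every $X\in\mathcal E$, Proposition 1.1 and Mirsky's theorem give
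$$\|A-X\|\ge\|\Pi_{\mathcal U}(A-B)-\Pi_{\mathcal U}(X-B)\|\ge\|\Delta\|.$$

Now let $\mathcal E$ be of isometric type. The rank of a nonzero normal vector equals $\|Z\|_F^4/\|Z^*Z\|_F^2$, so by connectedness it is a constant $q$. Let $\mathcal P_q$ be the closed cone of multiples of partial isometries of rank $q$. We claim that the regular normal cone lies in $\mathcal P_q$ also at the singular points.

The tangent cone at any point is a complex cone of dimension $\dim\mathcal E$, and regular normals are orthogonal to it. Hence the inputs that have a singular Frobenius projection lie in a semialgebraic set of real dimension less than $2mn$. Let $Z$ be a proximal normal at $X$. After scaling $Z$ down, $X$ is the unique projection of $X+Z$. Approximating $X+Z$ by inputs whose projections are nonsingular shows that $Z\in\mathcal P_q$. Every regular normal is a limit of proximal normals (Rockafellar and Wets 1998, Exercise 6.18), and the claim follows.

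Take a smooth, strictly convex, unitarily invariant norm, and let $X$ be nearest to $A\notin\mathcal E$ in this norm. The gradient $F$ of the norm at $\Delta=A-X$ is a regular normal, so $F\in\mathcal P_q$. The only subgradient of the dual norm at $F$ is $\Delta/\|\Delta\|$. By item 2 of Proposition 1.1, $\Delta$ is a multiple of $F$.

Thus every minimizer lies in $\mathcal E\cap(A-\mathcal P_q)$. On $\mathcal P_q$, all unitarily invariant norms are proportional, so one point of this set is optimal for all the norms considered. Every unitarily invariant norm is a limit of smooth, strictly convex ones, and this proves item 1.

Finally, if $\mathcal E$ is not a cylinder, then there is only one block, it fills the whole matrix, and $\mathcal U=V$ in (3.1). ∎

## 4. Convex target sets

### 4.1. Cube-closed subspaces

We begin by showing that every cube-closed subspace has its own analogue of the SVD.

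**Proposition 4.1.** *Every cube-closed subspace is an orthogonal, commuting sum*
$$\mathcal U=\mathcal U_0\oplus\mathcal W_1\oplus\dots\oplus\mathcal W_k,$$
*where $\mathcal U_0$ is a Lie triple system and $\dim\mathcal W_j\ge2$, with the following properties.*

1. *The group $G=K_{\mathcal U_0}\times\prod_jSO(\mathcal W_j)$ preserves singular values on $\mathcal U$, and it maps frames to frames.*
2. *There is a frame $(e_1,\dots,e_r)$ whose span is $\mathfrak a=\mathfrak b\oplus\bigoplus_j\mathbb Ru_j$, where $\mathfrak b$ is maximal abelian in $\mathcal U_0$ and $0\ne u_j\in\mathcal W_j$. In particular, $\mathcal U=G\mathfrak a$.*
3. *The projection of $\sum_it_ie_i$ onto $\mathcal W_j$ is $\alpha_j(t)u_j$, where $\alpha_j(t)$ equals some $t_a$ or $t_a\pm t_b$.*

*Proof.* We may assume that $\mathcal U\ne0$. By Lemma 2.2, the frame of $\Pi_{\mathcal U}A$ is a gradient frame on some open set. Apply Theorem 2.3, and put $\mathcal U_0=\mathcal U_c\oplus\mathcal U_s$. Differentiating $\Pi_{\mathcal U}A=\sum_is_ie_i$ gives
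$$\Pi_{\mathcal U}=\Pi_{\mathfrak a}+\sum_\ell\alpha_\ell(s)T_\ell,\tag{4.1}$$
where $\mathfrak a$ is the span of the frame at $A$. No $\alpha_\ell(s)$ vanishes, so $\mathcal U=\mathfrak a\oplus\mathfrak q$.

Define $\mathcal W_j=\Pi_j\mathcal U=\mathbb Ru_j\oplus\operatorname{range}T''_j$. For every $A$, the hyperplane $\mathcal W_j\ominus\mathbb Ru_j$ lies in $\mathcal U$. The direction of $u_j$ is not constant, and so $\mathcal W_j\subseteq\mathcal U$. Theorem 2.3 then gives $\mathcal U_s\subseteq\mathcal U$ and $\mathcal U_c\subseteq\mathcal U$. This proves the decomposition and item 3.

We now have $\mathfrak a=\mathcal U\ominus\mathfrak q=\mathfrak b\oplus\bigoplus_j\mathbb Ru_j$, where $\mathfrak b=\mathcal U_0\cap\mathfrak p_0$. The space $\mathfrak b$ is abelian and is its own centralizer in $\mathcal U_0$. This proves item 2.

For $A$ in the ball, the $G$-orbit of $Z=\Pi_{\mathcal U}A$ is orthogonal to $\mathfrak a(Z)$ at $Z$. Thus the Lie algebra of $G$ annihilates the polynomials $\operatorname{tr}(Z^*Z)^l$ on an open subset of $\mathcal U$, and hence on all of $\mathcal U$. Therefore $G$ preserves singular values and commutes with the gradient maps $Z\mapsto(ZZ^*)^lZ$. Item 1 follows by interpolation. ∎

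By item 1, all unitarily invariant norms are proportional on each $\mathcal W_j$. The next corollary makes the possible spaces $\mathcal U$ explicit. It also shows that Example 2.16 of Noferini and Poloni (2026) exhibits the only way in which a cube-closed space can fail to be a Jordan triple.

**Corollary 4.2.** *A subspace is cube-closed if and only if it is a sum of pairwise disjoint subspaces, one of which is a Jordan triple while the others consist of multiples of partial isometries.*

*Proof.* Sufficiency is clear. For necessity, consider one of the spaces $\mathcal W_j$. If $\alpha_j=t_a$, then $u_j$ is a multiple of $e_a$. By item 1 of Proposition 4.1, $\mathcal W_j$ consists of multiples of partial isometries and is disjoint from $\mathcal U\ominus\mathcal W_j$.

Otherwise, after changing the sign of $e_b$ if needed, $\alpha_j=t_a-t_b$. A rotation of $\mathcal W_j$ that reverses $u_j$ permutes the frame up to signs and fixes $\ker\alpha_j$. It therefore swaps $e_a$ and $e_b$. Hence every $w\in\mathcal W_j$ is a multiple of the difference of two disjoint partial isometries whose sum is $f=e_a+e_b$.

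It follows that $w=fS_w$, where $S_w=f^*w$ is Hermitian and $S_w^2$ is a fixed multiple of $\|w\|_F^2f^*f$. By these Clifford relations, the space of all the $S_w$ is closed under double commutators. Thus $\mathcal W_j$ is a Lie triple system.

The sum $\mathcal J$ of $\mathcal U_0$ and the spaces $\mathcal W_j$ of the second kind is therefore a cube-closed Lie triple system. Modulo $\mathcal J$, the product $\{X,Y,Z\}$ of elements of $\mathcal J$ is totally symmetric and vanishes when $X=Y=Z$. Hence it vanishes identically modulo $\mathcal J$. ∎

From now on, we fix the data of Proposition 4.1 for each $\mathcal U$. We write $Z_0,Z_1,\dots,Z_k$ for the components of $Z\in\mathcal U$. We call $Z$ *generic* if it has $r$ distinct nonzero singular values. Generic points form a dense, open, $G$-invariant semialgebraic set. Near each of them the frame of $\Pi_{\mathcal U}A$ is a gradient frame, and (4.1) holds.

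**Lemma 4.3.** *At every generic point, the algebra $\mathfrak s$ of this gradient frame is $\mathcal U_s\oplus[\mathcal U_s,\mathcal U_s]$. Each $\mathfrak q_\ell$ either lies in some $\mathcal W_j$, or is spanned by the $\mathfrak q_\ell$-components of Lie brackets of vector fields with values in the other spaces $\mathfrak q_{\ell'}$.*

*Proof.* Write $Z=gH$ with $H\in\mathfrak a$. By (4.1),
$$\mathfrak q=(\mathcal U_0\ominus g\mathfrak b)\oplus\bigoplus_j(\mathcal W_j\ominus\mathbb RZ_j).$$
Let $\mathfrak s$ and $\mathfrak h_j$ be the algebras obtained in the proof of Proposition 4.1. The space $\mathfrak a(Z)$ acts on $\mathfrak s$ through $g\mathfrak b$, and on $\mathfrak h_j$ through $Z_j$. Hence each $\mathcal W_j\ominus\mathbb RZ_j$ is a single space $\mathfrak q_\ell$, with $\mathfrak m_\ell\subseteq\mathfrak h_j$. The remaining spaces $\mathfrak m_\ell$ make up the root spaces of $\mathfrak s$.

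Since $\mathfrak s,\mathfrak h_1,\dots,\mathfrak h_k$ commute, only these root spaces contribute to $\mathfrak n$. Thus $\mathfrak n$ is a $K_{\mathcal U_0}$-conjugate of the original one. It is the sum of all the root spaces of $\mathfrak s$, and it generates $\mathfrak s$.

For the last claim, (2.2) shows that the components in question are the matrices $w+w^*$ of (2.3). These span $\mathfrak n\cap V$, because $w=Rv$ and $R$ is bijective. ∎

### 4.2. The sets with the strong UUM property

Let $h(Z)=\sup_{X\in\mathcal E}\langle X,Z\rangle$ be the support function of a nonempty closed convex set $\mathcal E$. Recall that $X\in\partial h(Z)$ exactly when $X\in\mathcal E$ and $Z$ lies in the normal cone at $X$.

**Lemma 4.4.**

1. *If $\mathcal E$ has the strong UUM property, then $\partial h(Z)\subseteq\partial h(Z')$ for all $Z'\in c(Z)$.*
2. *If $h$ is finite and linear on $c(Z)$ whenever $h(Z)<\infty$, then $\mathcal E$ has the strong UUM property.*

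*Proof.* 1. If $X\in\partial h(Z)$, then $X$ is the projection of $X+Z$, and so it is optimal in every Ky Fan norm. Hence the normal cone at $X$ contains the Ky Fan gradients that generate $c(Z)$.

2. Let $X$ be the projection of $A$, and let $\Delta=A-X$. The function $h-\langle X,\cdot\rangle$ is nonnegative and linear on $c(\Delta)$. It vanishes at the relative interior point $\Delta$, and hence on all of $c(\Delta)$. By Proposition 1.1, every unitarily invariant norm therefore has a subgradient at $\Delta$ that lies in the normal cone at $X$. Thus $X$ is optimal. ∎

The hyperplanes $t_a=0$ and $t_a=\pm t_b$ cut $\mathfrak a$ into finitely many cones, which are precisely the cones $c(H)$. We call the full-dimensional ones *chambers*.

A *bisubmodular polyhedron* is a nonempty closed convex set $\mathcal P\subseteq\mathfrak a$ whose support function is finite and linear on $c(H)$ whenever it is finite at $H$. In the coordinates $y_i=\langle X,e_i\rangle$, this is the usual notion: $\mathcal P$ is given by inequalities $\sum_i\epsilon_iy_i\le f(\epsilon)$, for $\epsilon\in\{0,\pm1\}^r$, with $f$ bisubmodular and possibly infinite (Qi 1988, Fujishige 2005).

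Let $W$ be the finite group acting on $\mathfrak a$ that is generated by the Weyl group of $\mathcal U_0$ and the sign changes of the $u_j$. It permutes the frame up to signs. Suppose that $\mathcal P$ is closed, convex and $W$-invariant. By Kostant's theorem, $G\mathcal P$ is then closed and convex, and its support function on $\mathcal U$ is the $G$-invariant extension of that of $\mathcal P$.

**Theorem 4.5.** *A set $\mathcal E\subseteq\mathbb C^{m\times n}$ has the strong UUM property if and only if*
$$\mathcal E=\overline{B+\mathcal U^\perp+G\mathcal P+\mathcal F_1+\dots+\mathcal F_k},\tag{4.2}$$
*where:*

- *$B$ is a matrix;*
- *$\mathcal U=\mathcal U_0\oplus\mathcal W_1\oplus\dots\oplus\mathcal W_k$ is a cube-closed subspace, with $G$ and $\mathfrak a$ as in Proposition 4.1;*
- *$\mathcal P\subseteq\mathfrak a$ is a $W$-invariant bisubmodular polyhedron;*
- *each $\mathcal F_j$ is an arbitrary nonempty closed convex subset of $\mathcal W_j$.*

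*Proof.* We start with sufficiency. The support function of (4.2) is the sum of those of the summands. Suppose that it is finite at $Z$. Then $Z=gH$ with $H\in\mathfrak a$, and $c(Z)=g\,c(H)$. The support function of $G\mathcal P$ is finite and linear on this cone. The same is true for $\mathcal F_j$, because item 3 of Proposition 4.1 shows that $c(Z)$ projects into the ray $\mathbb R_+Z_j$. Lemma 4.4 now applies.

For necessity, let $\mathcal U$ be the span of the domain of $h$, and let $\mathcal C$ be the interior of that domain in $\mathcal U$. For $Z\in\mathcal C$ we have $\partial h(Z)\ne\varnothing$, so Lemma 4.4 shows that $h$ is finite and linear on $c(Z)$. In particular, $ZZ^*Z\in\mathcal U$. This polynomial condition extends from $\mathcal C$ to $\mathcal U$, and so $\mathcal U$ is cube-closed. If $\mathcal U=0$ then $\mathcal E=V$, so we assume that $\mathcal U\ne0$.

Let $\mathcal C_j$ be the projection of $\mathcal C$ onto $\mathcal W_j$, which is an open convex cone. Put $\mathcal O=\mathcal U_0\times\mathcal C_1\times\dots\times\mathcal C_k$. Each $G$-orbit meets $\mathcal O$ in a connected set, since $\dim\mathcal W_j\ge2$.

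*Step 1: We have $\mathcal C=\mathcal O\cap G\mathcal C$.* Near a generic point $Z$, consider the map
$$\Phi_\delta:\sum_is_ie_i\mapsto\sum_i(s_i+\delta_i)e_i,$$
where $s+\delta$ is still strictly decreasing and positive. By (2.1) and (4.1), its derivative is the identity on $\mathfrak a(Z)$ and the scalar $\alpha_\ell(s+\delta)/\alpha_\ell(s)$ on $\mathfrak q_\ell$. It is thus a local diffeomorphism. Both $\Phi_\delta$ and its inverse map points of $\mathcal C$ into the domain of $h$, and hence into $\mathcal C$. In particular, $\mathcal C$ contains the relative interior of $c(Z)$ for each of its generic points.

Let $Z\in\partial\mathcal C$ be generic, with a unique outer unit normal $Y$. The linear form $\langle Y,\cdot\rangle$ is nonpositive on $c(Z)$ and vanishes at $Z$. Hence $Y\perp\mathfrak a(Z)$, and $Y$ is also a normal at $\Phi_\delta(Z)$. On the other hand, the unique normal direction at $\Phi_\delta(Z)$ is that of
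$$\sum_\ell\frac{\alpha_\ell(s)}{\alpha_\ell(s+\delta)}\,\Pi_{\mathfrak q_\ell}Y.$$
The forms $\alpha_\ell$ are pairwise nonproportional, so $Y$ lies in a single space $\mathfrak q_\ell$.

We claim that, for almost every such $Z$ with respect to surface measure, this $\mathfrak q_\ell$ lies in some $\mathcal W_j$. Working locally, suppose that $Y\in\mathfrak q_\ell$ on a set of positive measure, for a line $\ell$ of the second kind in Lemma 4.3. A convex function agrees with a $C^2$ function outside a set of arbitrarily small measure (Alberti 1994). Hence some subset $S$ of positive measure lies in a $C^2$ hypersurface $\{\phi=0\}$ that has the same normals along $S$.

Let $x,y$ be smooth vector fields with values in the other spaces $\mathfrak q_{\ell'}$. The $C^1$ functions $\partial_x\phi$ and $\partial_y\phi$ vanish on $S$. At a density point of $S$, their tangential derivatives vanish too. The Lie bracket of $x$ and $y$ is therefore orthogonal to $Y$ at that point. This contradicts Lemma 4.3 and proves the claim.

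If $Y\in\mathcal W_j$, then $\langle Y,\cdot\rangle$ is negative on $\mathcal C_j$ and vanishes at $Z_j$, so $Z\notin\mathcal O$. Thus almost every point of $\partial\mathcal C\cap\mathcal O$ is nongeneric. Up to a null set, the nongeneric points form a $G$-invariant smooth hypersurface. Hence $\partial\mathcal C\cap\mathcal O$ is almost everywhere tangent to the $G$-orbits.

By the divergence theorem, the indicator function of $\mathcal C$ has zero distributional derivative in $\mathcal O$ along the generators of $G$. A point belongs to the open convex set $\mathcal C$ exactly when almost all nearby points do. It follows that membership of $\mathcal C$ is constant on the intersection of each orbit with $\mathcal O$, which completes Step 1.

As a consequence, the generic part of $\mathcal C$ is a finite union of connected *cells* $\mathcal O\cap G\,\operatorname{int}c(H)$, where $c(H)$ is a chamber.

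*Step 2: On $\mathcal C$, the support function has the form*
$$h(Z)=\langle B,Z\rangle+\psi(Z)+\sum_{j=1}^k\varphi_j(Z_j),\tag{4.3}$$
*where $\psi$ is $G$-invariant and each $\varphi_j$ is continuous and positively homogeneous.*

Fix a small ball around a generic point of $\mathcal C$. Define $h_\varepsilon(Z)=\int_Gh(gZ)\chi_\varepsilon(g)\,dg$, where $\chi_\varepsilon$ is a smooth approximate identity on $G$. This function is convex. It is also smooth, because $h_\varepsilon(gH)$ is smooth in $g$ and locally linear in $H$, and $(g,H)\mapsto gH$ is a submersion at generic points.

By Lemma 4.4, $\partial h$ is constant on the relative interior of each cone $c(gZ)$. Hence $\operatorname{grad}h_\varepsilon$ is locally constant along $\mathfrak a(Z)$. It follows from Lemma 2.2 that the frame of $Z$ is a gradient frame in the local coordinates
$$A=Z+\operatorname{grad}h_\varepsilon(Z)+Z^\perp,\qquad Z^\perp\in\mathcal U^\perp.$$
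Since $A\mapsto Z$ is a submersion onto an open subset of $\mathcal U$, this gradient frame has the same spaces $\mathfrak q_\ell$, and so the same algebra $\mathfrak s$, as in Lemma 4.3.

On $\mathcal U$, the derivative of $A\mapsto Z$ is
$$(I+D^2h_\varepsilon)^{-1}=\Pi_{\mathfrak a(Z)}+\sum_\ell\alpha_\ell(s)T_\ell.$$
This operator preserves $\mathcal U_0$ and each $\mathcal W_j$. Therefore $h_\varepsilon$ is a sum of functions of the separate variables $Z_0,\dots,Z_k$.

Next, item 2 of Theorem 2.3 gives
$$[\Pi_s\operatorname{grad}h_\varepsilon(Z),\Pi_sZ]=[B,\Pi_sZ]$$
on a dense open set, with $B\in\mathcal U_s$ locally constant. The left-hand side is smooth, and its second derivative vanishes on a dense set. It is thus affine, and $B$ is constant on the ball. By (1.2), $h_\varepsilon-\langle B,\cdot\rangle$ is locally $K_{\mathcal U_0}$-invariant.

Both conclusions pass to the uniform limit $h$. For the second one, note that the sum of a closed and a finite-dimensional space of continuous functions is closed. It remains to make the two conclusions global.

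A form $\langle B,\cdot\rangle$ with $B\in\mathcal U_s$ that is constant on an open piece of a regular orbit in $\mathcal U_s$ must vanish, by analyticity and irreducibility. Hence $B$ is constant on each cell. By the continuity of $h$, two cells have the same $B$ if their closures meet at a point $Z\in\mathcal C$ with $\Pi_sZ$ regular. Such points form a connected subset of $\mathcal C$, since their complement has codimension at least $2$. Thus one matrix $B$ works on all of $\mathcal C$.

After replacing $\mathfrak a$ by a $G$-conjugate and rescaling, we may assume that each $u_j$ is a unit vector in $\mathcal C_j$. Fix another unit vector $u\in\mathcal C_j$, and consider
$$\frac{h(Z_0,\dots,\tau u,\dots,Z_k)-h(Z_0,\dots,\tau u_j,\dots,Z_k)}{\tau},\qquad\tau>0.$$
By Step 1, this is a continuous function of $\tau$ and of the other components, defined on a convex set. At generic points it is locally constant. To see this, join $u_j$ to $u$ by a path of unit vectors in $\mathcal C_j$, and use the separation of variables and the homogeneity of $h$.

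There are finitely many cells, so the function takes finitely many values on a dense set. It is therefore a constant, which we call $\varphi_j(u)$. Extending $\varphi_j$ by homogeneity gives (4.3).

*Step 3: The terms in (4.3) can be chosen convex.* Write the elements of $\mathfrak a$ as $H_0+\sum_j\tau_ju_j$, with $H_0\in\mathfrak b$. Let $\Gamma$ be the part of $\mathcal C\cap\mathfrak a$ where all the $\tau_j$ are positive. It is an open convex cone whose closure is a union of chambers. The $\varphi_j$ are linear on $\Gamma$, so $\psi$ is convex there and linear on each chamber.

By moving a multiple of $\|Z_j\|_F$ from $\psi$ to $\varphi_j$, we arrange that the least value of $\partial\psi/\partial\tau_j$ over these chambers is zero. Consider the cell of a chamber that attains this value. On it, $h$ is locally equal to $\varphi_j$ plus a constant when viewed as a function of $Z_j$ alone. Every nonzero point of $\mathcal C_j$ occurs as $Z_j$ in this cell. Hence $\varphi_j$ is locally convex away from $0$. Since it is continuous and $\dim\mathcal W_j\ge2$, it is convex on $\mathcal C_j$. Its closure is the support function of a closed convex set $\mathcal F_j\subseteq\mathcal W_j$.

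The cone $\Gamma$ is stable under decreasing any $\tau_j$ to a smaller positive value. Indeed, replace $u_j$ by each of two nearby unit vectors of $\mathcal C_j$, average the two resulting points of $\mathcal C$, and apply Step 1. This multiplies $\tau_j$ by a fixed factor in $(0,1)$, and the claim follows by iteration and convexity.

Extend $\psi$ continuously to $\overline\Gamma$, and by $+\infty$ to the rest of $\{\tau\ge0\}$. The result is convex and nondecreasing in each $\tau_j$. Therefore
$$(H_0,\tau)\mapsto\psi(H_0,|\tau_1|,\dots,|\tau_k|)$$
is closed, sublinear and $W$-invariant. Its domain is a union of chambers, and it is linear on each of them. It is thus the support function of a $W$-invariant bisubmodular polyhedron $\mathcal P$.

Let $\tilde h$ be the support function of the right-hand side of (4.2). The interior of its domain has the same generic points as $\mathcal C$, namely those of $\mathcal O\cap G\Gamma$. These two open convex sets therefore coincide, and $\tilde h=h$ on them by (4.3). Both functions are closed and convex, so they are equal everywhere. ∎

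### 4.3. Compact sets

**Corollary 4.6.** *Let $\nu=\min\{m,n\}\ge2$, and let $\mathcal E\subseteq\mathbb C^{m\times n}$ be a compact set with the weak UUM property. Then there are a matrix $B$ and numbers $c_1\ge\dots\ge c_\nu\ge0$ such that*
$$\operatorname{conv}\mathcal E=B+\Big\{X:\sum_{i\le j}\sigma_i(X)\le\sum_{i\le j}c_i\ \text{ for } j=1,\dots,\nu\Big\}.$$
*The sets on the right are exactly the compact sets with the strong UUM property.*

*Proof.* Fix $Z\ne0$. Let $X$ be a limit point of universal minimizers for the inputs $\tau Z$, as $\tau\to\infty$. If a norm is differentiable at $Z$ with gradient $F$, then
$$\|\tau Z-Y\|=\tau\|Z\|-\langle F,Y\rangle+o(1)$$
uniformly for $Y\in\mathcal E$. Applying this to the Ky Fan norms shows that $X$ maximizes $\langle Z',\cdot\rangle$ over $\mathcal E$ for every $Z'\in c(Z)$. By Lemma 4.4, $\operatorname{conv}\mathcal E$ has the strong UUM property.

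Since this set is bounded, $\mathcal U=V$ in Theorem 4.5. As $V$ is simple and $r=\nu\ge2$, we have $k=0$. The support function is therefore $\langle B,Z\rangle+\sum_ic_i\sigma_i(Z)$, and its convexity forces $c_1\ge\dots\ge c_\nu\ge0$. By von Neumann's trace inequality, this is the support function of the stated set. Conversely, every such function satisfies item 2 of Lemma 4.4. ∎

**Remark 4.7.** Both restrictions in Corollary 4.6 are needed. If $\nu=1$, every nonempty closed set has the weak UUM property. Moreover, the convex hull cannot be replaced by $\mathcal E$. To see this, remove a small, open, off-centre spectral-norm ball from the interior of a large closed one. Inputs outside the large ball keep their universal minimizers. Inputs in the hole have a spectral-norm optimal perturbation of rank one, which is optimal in every unitarily invariant norm. The resulting set has the weak UUM property, but it is not a translate of a unitarily invariant set.

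**Remark 4.8.** Theorem 4.5 also covers problems posed inside a cube-closed space $\mathcal S$, such as the real or the Hermitian matrices. By item 3 of Proposition 1.1, a set $\mathcal E\subseteq\mathcal S$ has universal minimizers for all inputs in $\mathcal S$ exactly when $\mathcal E+\mathcal S^\perp$ has the weak UUM property.

## 5. Conclusions

Mirsky-type theorems are usually derived from a symmetry of the target set. We have shown that, for convex sets and for irreducible algebraic sets, the symmetry can in turn be recovered from the theorem, with the exceptions identified above. The reason is that the partial isometries in the SVD of a universal perturbation are all gradients. As soon as two of their weight lines interact, the compatibility conditions generate a semisimple Lie algebra and a centre $B$. The parts that escape this mechanism are each governed by one scalar function. They account for the varieties of isometric type and for the sets $\mathcal F_j$ in Theorem 4.5.

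Two cases remain open: reducible varieties, and real algebraic sets that are cylinders or of isometric type. Corollary 2.8 describes their nearest points locally, but it does not say how the local pieces fit together.
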